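\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bdel}{\boldsymbol{\delta}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title[Time-changed mixed Erlang queue]{Time-Changed Mixed Erlang Queue with Multiple Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study a single server queue with batch Poisson arrivals and mixed Erlang service times, time-changed by the first hitting time of any strictly increasing subordinator. For every batch size distribution and every initial state, each state probability is obtained as one integral over a circle. This extends and corrects the multiple series of Dhillon and Kataria for the tempered Erlang queue. We also obtain the long-time behaviour under a Cram\'er-type condition on the queue, which always holds for bounded batches and phase-type service. In particular, for an initially empty queue with load below one and an inverse tempered $\alpha$-stable clock with tempering parameter $\theta>0$, the total variation distance to equilibrium is asymptotic to an explicit positive multiple of $t^{-3/2}e^{-rt}$ with $0<r<\theta$, of $t^{-1-\alpha/2}e^{-\theta t}$, or of $t^{-1-\alpha}e^{-\theta t}$. These cases occur when $\theta^\alpha$ is, respectively, larger than, equal to, or smaller than the decay rate of the underlying Markovian queue.
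\end{abstract}

\maketitle

\section{Introduction}
In an Erlang queue, a service consists of $k$ exponential phases with a common rate. If the number of phases is random, the service time has a mixed Erlang distribution. Such distributions are weakly dense among all distributions on $(0,\infty)$ and include the phase-type distributions. For these queues, one would like to know the state probabilities at a given time and how fast they approach their limits.

Transform solutions go back to Luchak (1958) and, for batch arrivals and general service, to Gaver (1959); see also Bertsimas and Nakazato (1992). Griffiths \textit{et al.} (2006, 2008) expressed the state probabilities of the $M/E_k/1$ queue through generalized Bessel functions. For the $M/M/1$ queue, a single trigonometric integral suffices (see Morse (1955)). The relaxation of classical queues is discussed in Cohen (1982) and Blanc and van Doorn (1984).

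Cahoy \textit{et al.} (2015) and Ascione \textit{et al.} (2020a) time-changed the $M/M/1$ queue and the Erlang queue, respectively, by an inverse stable subordinator. Pote and Kataria (2025a, 2025b) treated bounded batches and a mixed stable clock. For the fractional $M/M/1$ queue, Butt \textit{et al.} (2023) obtained asymptotics of the zero state probability and mixing time bounds. Ascione and Caputo (2026) derived scaling limits for this and related models, and Kataria and Pote (2026) studied time-changed birth-death processes with catastrophes. The work closest to ours is Dhillon and Kataria (2025). For an inverse tempered stable clock, Erlang service, bounded batches and an empty initial state, their Theorems 3.1--3.3 give the governing system and its solution as multiple infinite series of Mittag-Leffler functions. An earlier arXiv version also covers gamma and inverse Gaussian clocks. The series have terms of both signs, and their long-time behaviour is not determined there.

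Here, we remove the restrictions on the clock, the batches and the initial state, and we allow mixed Erlang service. The multiple series is replaced by one integral whose integrand contains no implicitly defined root. We then find the rate at which the state probabilities converge. This part requires a Cram\'er-type condition on the queue. The condition holds for all parameter values in the model of Dhillon and Kataria (2025), but it excludes heavy-tailed input when the load is at most one.

Several ingredients are classical. The transform in Lemma \ref{lemres} is derived by the root argument of Luchak (1958) and Gaver (1959). Lemma \ref{lemmarkov} is a version in norm of the familiar relaxation law of single server queues, proved by singularity analysis (see Flajolet and Sedgewick (2009)). Replacing exponentials by transforms of the clock is the device used for eigenfunction expansions by Meerschaert \textit{et al.} (2013). To our knowledge, the integral formulas for the time-changed queue and the limits in Theorems \ref{thmlong} and \ref{thmphase} are new, apart from the $M/M/1$ cases mentioned above.

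Section \ref{sec2} fixes the notation and recalls known results. In Section \ref{sec3}, we solve the governing system of the time-changed queue and study its long-time behaviour for general clocks. In Section \ref{sec4}, we turn to the tempered queue. We simplify the solution for Erlang service, point out missing terms in the earlier series, and show that the rate of convergence has a phase transition in the tempering parameter.

\section{Preliminaries}\label{sec2}
Throughout, $K$ denotes a positive constant that may change from line to line, and $[z^n]F$ is the $n$th Taylor coefficient of $F$ at $z=0$.

\subsection{Mittag-Leffler function}
For $\alpha,\beta,\delta>0$, let
\begin{equation}\label{ml}
E_{\alpha,\beta}^{\delta}(x)=\frac{1}{\Gamma(\delta)}\sum_{j=0}^{\infty}\frac{\Gamma(j+\delta)x^j}{j!\,\Gamma(\alpha j+\beta)},\quad x\in\mathbb{C},
\end{equation}
and $E_{\alpha,\beta}=E^1_{\alpha,\beta}$. For $0<\alpha<1$, the Laplace transform of $t^{\alpha-1}E_{\alpha,\alpha}(xt^\alpha)$ at $q>|x|^{1/\alpha}$ is $(q^\alpha-x)^{-1}$. Also, $E_{\alpha,1}(x)\le K\exp(x^{1/\alpha})$ for $x\ge0$ (see Kilbas \textit{et al.} (2006)).

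\subsection{Subordinators and their inverses}
Let $\{D(y)\}_{y\ge0}$ be a subordinator with $\E e^{-qD(y)}=e^{-y\Psi(q)}$, where
\[
\Psi(q)=dq+\int_0^\infty(1-e^{-qx})\,\Pi(\dd x).
\]
We write $\bar\Pi(t)=\Pi((t,\infty))$. We always assume that $D$ is strictly increasing, that is, $\Psi(\infty)=\infty$. The continuous process $Y(t)=\inf\{y:D(y)>t\}$ is called the clock. It satisfies $\Pr(Y(t)<y)=\Pr(D(y)>t)$. Markov's inequality, applied to $e^{-qD(y)}$ and to $1-e^{-D(y)/t}$, gives
\begin{equation}\label{Ybounds}
\Pr(Y(t)\ge y)\le e^{qt-y\Psi(q)},\qquad \Pr(Y(t)<y)\le 2y\Psi(1/t),\qquad q,t,y>0.
\end{equation}
Hence $Y(t)$ has all exponential moments, and
\[
\mathcal{E}_t(w)=\E e^{wY(t)}
\]
is an entire function of $w$. The clock evaluated at an independent exponential time of rate $q$ is exponential with rate $\Psi(q)$. Thus, whenever the right side converges absolutely,
\begin{equation}\label{lapY}
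\int_0^\infty e^{-qt}\,\E F(Y(t))\,\dd t=\frac{\Psi(q)}{q}\int_0^\infty e^{-y\Psi(q)}F(y)\,\dd y.
\end{equation}

Suppose that $m=\E D(1)<\infty$. By the renewal theorem (see Bertoin (1996), Chapters I and III), the expected time spent by $D$ in $(x,x+\varepsilon]$ is bounded in $x$ and tends to $\varepsilon/m$ as $x\to\infty$. Consequently, for $r>0$,
\begin{equation}\label{renewal}
\lim_{t\to\infty}\int_0^\infty\E\big(e^{-r(D(y)-t)};\,D(y)>t\big)\,\dd y=\frac{1}{mr}.
\end{equation}

The tempered stable subordinator has $\Psi(q)=(q+\theta)^\alpha-\theta^\alpha$, where $0<\alpha<1$ and $\theta>0$. It is an exponential tilt of the stable subordinator. Therefore,
\begin{equation}\label{tstail}
\begin{aligned}
\Pr(D(y)>t)&=\alpha y e^{\theta^\alpha y}\int_t^\infty e^{-\theta x}x^{-1-\alpha}M_\alpha(yx^{-\alpha})\,\dd x,\\
\bar\Pi(t)&=\alpha M_\alpha(0)\int_t^\infty e^{-\theta x}x^{-1-\alpha}\,\dd x,
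\end{aligned}
\end{equation}
where $M_\alpha$ is the M-Wright function. This is a bounded continuous probability density on $[0,\infty)$ such that (see Mainardi \textit{et al.} (2010))
\begin{equation}\label{moments}
M_\alpha(0)=\frac1{\Gamma(1-\alpha)},\qquad \int_0^\infty\eta^pM_\alpha(\eta)\,\dd\eta=\frac{\Gamma(1+p)}{\Gamma(1+\alpha p)},\quad p>-1.
\end{equation}
By \eqref{lapY}, the Laplace transform of $\mathcal{E}_t(w)$ is $q^{-1}(1+w/(\Psi(q)-w))$ for large $q$. In the tempered case, inversion gives the known formula (see Stanislavsky \textit{et al.} (2008) and Alrawashdeh \textit{et al.} (2017))
\begin{equation}\label{Etemp}
\mathcal{E}_t(w)=1+w\int_0^te^{-\theta x}x^{\alpha-1}E_{\alpha,\alpha}\big((w+\theta^\alpha)x^\alpha\big)\,\dd x.
\end{equation}

\subsection{Fractional derivatives}
The Caputo-type derivative associated with $\Psi$ is (see Toaldo (2015) and Chen (2017))
\[
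\partial_t^\Psi F(t)=\frac{\dd}{\dd t}\Big(d\,(F(t)-F(0))+\int_0^t\bar\Pi(t-x)(F(x)-F(0))\,\dd x\Big).
\]
For the tempered stable subordinator, it is the Caputo tempered fractional derivative.

\subsection{Mixed Erlang queue with multiple arrivals}
Batches of $m\ge1$ customers arrive at rate $\lambda_m\ge0$, where $\Lambda=\sum_m\lambda_m\in(0,\infty)$. Each customer independently requires $s\ge1$ phases with probability $b_s$, and each phase is exponential with rate $\nu>0$. The state $\mathcal{Q}(y)$ is $0=(0,0)$ if the system is empty. It is $(n,s)$ if $n\ge1$ customers are present and the one in service has $s$ phases left, where $1\le s\le\sup\{j:b_j>0\}$. Let
\[
C(z)=\sum_{m\ge1}\lambda_mz^m,\quad B(u)=\sum_{s\ge1}b_su^s,\quad \sigma=\Lambda+\nu,\quad \rho=\frac{C'(1)B'(1)}{\nu}\in(0,\infty].
\]
Erlang service is the case $B(u)=u^k$, $\nu=k\mu$. A phase-type distribution with initial probability vector $\mathbf{a}$ and subgenerator $T$ is obtained from $\nu\ge\max_j|T_{jj}|$ and $b_s=-\nu^{-1}\mathbf{a}(\mathrm{Id}+T/\nu)^{s-1}T\one$. In that case, $B$ is rational.

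The process $\mathcal{Q}$ is an irreducible Markov chain. Its generator $G$ acts on row vectors by
\begin{equation}\label{gen}
\begin{aligned}
(\mathbf{x}G)_0&=-\Lambda x_0+\nu x_{1,1},\\
(\mathbf{x}G)_{n,s}&=-\sigma x_{n,s}+\nu x_{n,s+1}+b_s(\nu x_{n+1,1}+\lambda_nx_0)+\sum_{m=1}^{n-1}\lambda_mx_{n-m,s},
\end{aligned}
\end{equation}
where entries outside the state space are zero. Fix an initial state $a=(n_0,s_0)$. Let $\bdel_a$ be the unit vector at $a$, and let $\bp(y)=\bdel_ae^{yG}$. As $(G+\sigma)/\sigma$ is a stochastic matrix, the series
\begin{equation}\label{neumann}
\tilde\bp(w)=\bdel_a(w-G)^{-1}=\sum_{j=0}^\infty\frac{\bdel_a(G+\sigma)^j}{(w+\sigma)^{j+1}}
\end{equation}
converges in $\ell^1$ for $|w+\sigma|>\sigma$. Termwise integration gives
\begin{equation}\label{dunford}
\bp(y)=\frac1{2\pi\ii}\oint e^{wy}\tilde\bp(w)\,\dd w
\end{equation}
along any closed curve in this region with winding number one about $-\sigma$.

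\section{Time-changed mixed Erlang queue with multiple arrivals}\label{sec3}
Let the clock $Y$ be independent of $\mathcal{Q}$, and define $\mathcal{Q}^\Psi(t)=\mathcal{Q}(Y(t))$, $t\ge0$. Its state probabilities $p_0^\Psi(t)$ and $p_{n,s}^\Psi(t)$ are the entries of the vector $\bp^\Psi(t)=\E\,\bp(Y(t))$.

We use the following notation. Put $I(z,v)=1$ if $a=0$, and $I(z,v)=z^{n_0-1}v^{s_0}$ otherwise. Let
\[
\kappa(u)=C(B(u))+\frac\nu u-\sigma,\qquad h(u)=\frac{u\,I(B(u),u)}{\nu(1-u)},\qquad B_s(v)=\sum_{j\ge s}b_jv^{j-s+1}.
\]
Further, with $v=v(z,w)=\nu/(w+\sigma-C(z))$, let
\[
\Phi_s(z,w)=\frac{z(1-v)B_s(v)}{v(B(v)-z)},\qquad
W_s(z,w)=\frac{zI(z,v)}{\nu}\Big(\frac{B_s(v)}{B(v)-z}-v^{1-s}\one_{\{s\le s_0\}}\Big).
\]

We begin with the governing system. It is an instance of the general theory of Toaldo (2015) and Chen (2017), and we include the short proof for completeness.

\begin{lemma}\label{lemgov}
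With $G$ as in \eqref{gen}, the vector $\bp^\Psi$ is the unique bounded continuous $\ell^1$-valued solution of
\begin{equation}\label{system}
\partial_t^\Psi\mathbf{x}(t)=\mathbf{x}(t)G,\qquad \mathbf{x}(0)=\bdel_a.
\end{equation}
\end{lemma}
\begin{proof}
Integrate \eqref{system} over $[0,t]$ and take Laplace transforms. The transform of $\bar\Pi$ is $\Psi(q)/q-d$. So a bounded continuous $\mathbf{x}$ with $\mathbf{x}(0)=\bdel_a$ is a solution if and only if its transform is $q^{-1}\Psi(q)\bdel_a(\Psi(q)-G)^{-1}$ for all $q>0$. By \eqref{lapY}, this is the transform of the bounded continuous function $\bp^\Psi$.
\end{proof}

\begin{lemma}\label{lemres}
Let $0<|u|<\nu/(\nu+2\Lambda)$ and $w=\kappa(u)$. Then $|w+\sigma|>\sigma$, and
\begin{equation}\label{res}
\tilde p_0(w)=h(u),\qquad \sum_{n\ge1}\tilde p_{n,s}(w)z^n=h(u)\Phi_s(z,w)-W_s(z,w),\quad |z|<1.
\end{equation}
In particular, the singularities of the last expression in $|z|<1$ are removable.
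\end{lemma}
\begin{proof}
We have $|w+\sigma|\ge\nu/|u|-\Lambda>\sigma$, and hence $|v|<1$ for $|z|\le1$. Let $R_s(z)=\sum_{n\ge1}\tilde p_{n,s}(w)z^n$ and
\[
\Sigma(z)=C(z)\tilde p_0+\nu R_1(z)/z-\nu\tilde p_{1,1}.
\]
As $\Sigma(0)=0$, the function $\Sigma(z)/z$ is holomorphic in $|z|<1$. By \eqref{gen}, the identity $\tilde\bp\,(w-G)=\bdel_a$ reads
\[
\nu\tilde p_{1,1}=(w+\Lambda)\tilde p_0-\one_{\{a=0\}},\qquad
\frac\nu vR_s=\nu R_{s+1}+b_s\Sigma+z^{n_0}\one_{\{s=s_0\}}.
\]
Since $|v|<1$ and $R_s$ is bounded in $s$, iteration of the second relation gives
\begin{equation}\label{Rs}
\nu R_s=B_s(v)\Sigma+z^{n_0}v^{s_0-s+1}\one_{\{s\le s_0\}}.
\end{equation}
Insert the expressions for $\tilde p_{1,1}$ and $R_1$ in the definition of $\Sigma$. As $w+\Lambda-C(z)=\nu(1-v)/v$, we get
\begin{equation}\label{Sig}
(B(v)-z)\frac{\Sigma(z)}{z}=\frac{\nu(1-v)}{v}\tilde p_0-I(z,v).
\end{equation}
At $z=B(u)$ we have $v=u$, so the left side vanishes and $\tilde p_0=h(u)$. The function $B(v)-z$ is not identically zero, because $|B(v)|<1$ on $|z|=1$. Solving \eqref{Sig} for $\Sigma$ and using \eqref{Rs} gives \eqref{res}.
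\end{proof}

The solution of \eqref{system} can now be written down without any moment assumption.

\begin{theorem}\label{thmmain}
Let $0<\varepsilon<\nu/(\nu+2\Lambda)$. For every initial state and all $t\ge0$, the state probabilities of $\mathcal{Q}^\Psi(t)$ are
\begin{align*}
p_0^\Psi(t)&=-\frac1{2\pi\ii}\oint_{|u|=\varepsilon}\mathcal{E}_t(\kappa(u))\,h(u)\,\kappa'(u)\,\dd u,\\
p_{n,s}^\Psi(t)&=-\frac1{2\pi\ii}\oint_{|u|=\varepsilon}\mathcal{E}_t(\kappa(u))\,[z^n]\Big(h(u)\Phi_s(z,\kappa(u))-W_s(z,\kappa(u))\Big)\kappa'(u)\,\dd u,
\end{align*}
where the circle is oriented anticlockwise.
\end{theorem}
\begin{proof}
For $0\le\tau\le1$, the image of $|u|=\varepsilon$ under $u\mapsto\tau C(B(u))+\nu/u-\sigma$ lies in $|w+\sigma|>\sigma$. By homotopy, its image under $\kappa$ has winding number $-1$ about $-\sigma$. So \eqref{dunford} gives
\[
\bp(y)=-\frac1{2\pi\ii}\oint_{|u|=\varepsilon}e^{y\kappa(u)}\,\tilde\bp(\kappa(u))\,\kappa'(u)\,\dd u.
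\]
Put $y=Y(t)$ and take expectations. Fubini's theorem applies since $Y(t)$ has all exponential moments. Lemma \ref{lemres} now gives the result.
\end{proof}

\begin{remark}
The clock enters Theorem \ref{thmmain} only through the scalar function $\mathcal{E}_t$. It equals $E_{\alpha,1}(wt^\alpha)$ for the inverse stable clock and is given by \eqref{Etemp} for the tempered one. For Erlang service, the integrand simplifies further (see Theorem \ref{thmerlang}).
\end{remark}

\subsection{Long-time behaviour}
In this subsection, we assume the following condition:
\begin{equation}\label{S}
\kappa'(u_*)=0\ \text{ for some }u_*>0,\quad\text{and}\quad C(B(u))<\infty\ \text{ for some }u>u_*.\tag{S}
\end{equation}
The function $u^2(C\circ B)'(u)$ increases strictly from $0$. It equals $\nu$ at $u_*$ and $\nu\rho$ at $1$. Thus $u_*$ is unique, and $u_*-1$ has the sign of $1-\rho$. Condition \eqref{S} always holds if $\rho>1$. It also holds for bounded batches and phase-type service, because $B$ is then a polynomial or has a pole at its radius of convergence.

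Let $z_*=B(u_*)$ and $\gamma=-\kappa(u_*)$. As $\kappa$ is strictly convex and $\kappa(1)=0$, we have $\gamma>0$ for $\rho\ne1$ and $\gamma=0$ for $\rho=1$. Fix $0<\zeta<z_*$, and let $\mathbb{X}$ be the Banach space of vectors with finite norm
\[
\|\mathbf{x}\|=|x_0|+\sum_{n,s}\zeta^n|x_{n,s}|.
\]
All vector limits below are in $\mathbb{X}$. If $\rho<1$, then $z_*>1$, and the choice $\zeta=1$ gives twice the total variation distance.

Let $\bpi$ be the stationary distribution of $\mathcal{Q}$ if $\rho<1$, and let $\bpi=\mathbf{0}$ otherwise. Define the vector $\bphi$ by $\phi_0=1$ and $\phi_{n,s}=[z^n]\Phi_s(z,-\gamma)$. Finally, put
\[
c=\frac{h'(u_*)}{\sqrt{2\pi\kappa''(u_*)}}\quad\text{if }\rho\ne1,\qquad
c=\frac1\nu\sqrt{\frac{\kappa''(1)}{2\pi}}\quad\text{if }\rho=1.
\]
The definition of $h$ shows that $c>0$ if $a=0$ or $\rho\ge1$. For $\rho<1$, the constant $c$ may vanish for particular non-empty initial states. The limits containing $c$ then remain valid, but they do not identify the exact order.

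\begin{lemma}\label{lemmarkov}
Assume \eqref{S}. Then $\bphi\in\mathbb{X}$, and $\bff(y)=\bp(y)-\bpi$ is a continuously differentiable map from $[0,\infty)$ to $\mathbb{X}$. If $\rho\neq1$, then
\[
y^{3/2}e^{\gamma y}\bff(y)\to c\bphi\quad\text{and}\quad y^{3/2}e^{\gamma y}\bff'(y)\to-\gamma c\bphi\qquad\text{as }y\to\infty.
\]
If $\rho=1$, then $y^{1/2}\bff(y)\to c\bphi$.
\end{lemma}
\begin{proof}
We continue $\tilde\bp$ analytically and then shrink the contour in \eqref{dunford}. Let
\[
\sigma_*=\sigma-\gamma=C(z_*)+\nu/u_*,\qquad \Omega=\{w:|w+\sigma|>\sigma_*\},
\]
and fix $\zeta_1\in(\zeta,z_*)$. For $|z|\le\zeta_1$ and $w\in\overline\Omega$, we have $|v|\le v_1$, where $v_1=\nu/(\sigma_*-C(\zeta_1))<u_*$.

\textit{Step 1: A factorization.} Let $w\in\Omega$. On $|u|=u_*$, we have $|\nu+uC(B(u))|\le\sigma_*u_*<|(w+\sigma)u|$. By Rouch\'e's theorem, $\kappa(u)=w$ has exactly one root $\xi(w)$ in $0<|u|<u_*$. This root is simple, so $\xi$ is holomorphic in $\Omega$. Also, $|\xi(w)|\le\sigma_*u_*/|w+\sigma|$.

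Set $\xi(-\gamma)=u_*$, and let $u=\xi(w)$ with $w\in\Omega\cup\{-\gamma\}$. Write $F[x,x']$ for the divided difference $(F(x)-F(x'))/(x-x')$, extended holomorphically to $x=x'$. Put $\Delta=uv\,C[B(u),z]/\nu$. The identity $\nu/v-\nu/u=C(B(u))-C(z)$ gives
\begin{equation}\label{factor}
u-v=(B(u)-z)\Delta,\qquad B(v)-z=(B(u)-z)\big(1-\Delta B[u,v]\big).
\end{equation}
The series $B$ and $C$ have non-negative coefficients, and $C'(z_*)B'(u_*)=\nu/u_*^2$. Hence, for $|z|\le\zeta_1$,
\begin{equation}\label{contraction}
|\Delta B[u,v]|\le\frac{u_*v_1}{\nu}C'(z_*)B'(u_*)=\frac{v_1}{u_*}<1.
\end{equation}

\textit{Step 2: Continuation to $\Omega$.} With $N=u(1-v)I(B(u),u)-v(1-u)I(z,v)$, we have
\begin{equation}\label{cont}
h(u)\Phi_s-W_s=\frac{zB_s(v)}{\nu v(1-u)}\cdot\frac{N}{B(v)-z}+\frac{z^{n_0}v^{s_0-s+1}}{\nu}\one_{\{s\le s_0\}}.
\end{equation}
As a polynomial in the four variables $B(u)$, $u$, $z$ and $v$, the quantity $N$ vanishes when $z=B(u)$ and $v=u$. So $N=(B(u)-z)N_1+(u-v)N_2$ for some polynomials $N_1$ and $N_2$. By \eqref{factor},
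\[
\frac{N}{B(v)-z}=\frac{N_1+\Delta N_2}{1-\Delta B[u,v]},
\]
which is holomorphic in $(z,w)$ by \eqref{contraction}. Moreover, for $|v|\le u_*$,
\[
\sum_{s\ge1}|B_s(v)/v|\le\sum_{j\ge1}b_j(1+u_*+\dots+u_*^{j-1})<\infty.
\]
Thus $1-\xi(w)$ times \eqref{cont}, viewed as a sequence in $s$, is a holomorphic $\ell^1$-valued function on $\{|z|<\zeta_1\}\times\Omega$.

For large $|w|$, Lemma \ref{lemres} applies with $u=\xi(w)$. Cauchy's estimates in $z$, on a circle of radius between $\zeta$ and $\zeta_1$, therefore show that $(1-\xi(w))\tilde\bp(w)$ extends to a holomorphic map from $\Omega$ to $\mathbb{X}$. If $\rho\ge1$, then $|\xi|<1$ in $\Omega$. If $\rho<1$, then $1-\xi(w)$ vanishes only at $w=0$, and this zero is simple because $\kappa'(\xi)\xi'=1$. Let $\bp_\infty$ be the residue of $\tilde\bp$ at $0$ if $\rho<1$, and let $\bp_\infty=\mathbf{0}$ otherwise.

\textit{Step 3: The branch point.} For $w=-\gamma$ and $|z|\le\zeta_1$, we have $B(v)\ne z$ by \eqref{factor} and \eqref{contraction}. By compactness, both $B(v)\ne z$ and $|v|<u_*$ persist in some disc $|w+\gamma|<2\delta$. Hence the vectors
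\[
\boldsymbol{\Phi}(w)=\big(1,([z^n]\Phi_s(z,w))_{n,s}\big),\qquad \mathbf{W}(w)=\big(0,([z^n]W_s(z,w))_{n,s}\big)
\]
are holomorphic $\mathbb{X}$-valued functions in this disc, and $\boldsymbol{\Phi}(-\gamma)=\bphi$.

Since $\kappa'(u_*)=0<\kappa''(u_*)$, there is a function $U$, holomorphic near $0$ and real on the real axis, such that
\[
\kappa(U(\tau))=\tau^2-\gamma,\qquad U(\tau)=u_*-\sqrt{2/\kappa''(u_*)}\,\tau+O(\tau^2).
\]
For small $\tau>0$, we have $0<U(\tau)<u_*$, and so $U(\tau)=\xi(\tau^2-\gamma)$. Decrease $\delta$ so that $2\delta<\sigma_*$, and so that $U(\tau)$ is defined and differs from $1$ for $0<|\tau|^2<2\delta$. The disc meets $\Omega$ in a connected set. By the identity theorem,
\[
\tilde\bp(w)=h\big(U(\sqrt{w+\gamma})\big)\boldsymbol{\Phi}(w)-\mathbf{W}(w)
\]
continues $\tilde\bp$ to the disc slit along $(-\gamma-2\delta,-\gamma]$. Here $\|\tilde\bp(w)\|=O(|w+\gamma|^{-1/2})$ as $w\to-\gamma$.

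\textit{Step 4: Inversion.} Let
\[
H=\{w:|w+\sigma|^2\le\sigma_*^2+\delta^2/2,\ |w+\gamma|\ge\delta\}.
\]
As $|w+\sigma|^2=|w+\gamma|^2+2\sigma_*\mathrm{Re}(w+\gamma)+\sigma_*^2$, we have $\mathrm{Re}\,w\le-\gamma-\delta^2/(4\sigma_*)$ on $H$. Deform the contour in \eqref{dunford} to $\partial H$ together with the two sides of $[-\gamma-\delta,-\gamma]$. This gives
\begin{equation}\label{hankel}
\bp(y)=\bp_\infty+\frac1{2\pi\ii}\int_{\partial H}e^{wy}\tilde\bp(w)\,\dd w+e^{-\gamma y}\int_0^\delta e^{-xy}J(x)\boldsymbol{\Phi}(-\gamma-x)\,\dd x,
\end{equation}
where
\[
J(x)=\frac{h(U(-\ii\sqrt x))-h(U(\ii\sqrt x))}{2\pi\ii}=
\begin{cases}
\dfrac{h'(u_*)}{\pi}\sqrt{\dfrac{2x}{\kappa''(u_*)}}+O(x^{3/2}),&\rho\ne1,\\[3mm]
\dfrac1{\pi\nu}\sqrt{\dfrac{\kappa''(1)}{2x}}+O(x^{1/2}),&\rho=1.
\end{cases}
\]
Both integrals in \eqref{hankel} may be differentiated in $y$. Since $\tilde\bp$ is bounded on $\partial H$, the first integral and its derivative are exponentially smaller than $e^{-\gamma y}$. In the second, we use $\boldsymbol{\Phi}(-\gamma-x)=\bphi+O(x)$ and $\int_0^\delta e^{-xy}x^p\,\dd x\sim\Gamma(p+1)y^{-p-1}$ for $p>-1$. Differentiating this term only multiplies its integrand by $-\gamma-x$. The stated limits follow with $\bp_\infty$ in place of $\bpi$. If $\rho<1$, the choice $\zeta=1$ shows that $\bp(y)\to\bp_\infty$ in $\ell^1$, so that $\bp_\infty=\bpi$.
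\end{proof}

We now pass to the time-changed queue. Parts (i) and (iv) below hold for every clock.

\begin{theorem}\label{thmlong}
Assume \eqref{S}. In (i)--(iii), let $\rho\ne1$.

(i) Let $a=0$ and $\omega(y)=(1+y)^{-3/2}e^{-\gamma y}$. There is a constant $K$, depending only on the queue and on $\zeta$, such that for every clock,
\[
K^{-1}\E\,\omega(Y(t))\le\|\bp^\Psi(t)-\bpi\|\le K\,\E\,\omega(Y(t)),\quad t\ge0.
\]
For $q>0$, the integral $\int_0^\infty e^{qt}\|\bp^\Psi(t)-\bpi\|\,\dd t$ is finite if and only if $\E e^{qD(1)}\le e^\gamma$.

(ii) Suppose that $\E e^{rD(1)}=e^\gamma$ and $\E e^{r'D(1)}<\infty$ for some $r'>r>0$. Then, for every initial state,
\[
\lim_{t\to\infty}t^{3/2}e^{rt}\big(\bp^\Psi(t)-\bpi\big)=\frac{\gamma\sqrt{\Psi'(-r)}}{r}\,c\bphi.
\]

(iii) Suppose that $\bar\Pi(t)>0$ for all $t$. Suppose also that there are $0\le\gamma_0\le\gamma_1<\gamma$ and $K$ such that, for all $y>0$,
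\begin{equation}\label{jump}
\lim_{t\to\infty}\frac{\Pr(D(y)>t)}{\bar\Pi(t)}=ye^{\gamma_0y},\qquad \sup_{t\ge1}\frac{\Pr(D(y)>t)}{\bar\Pi(t)}\le Ke^{\gamma_1y}.
\end{equation}
Then, for every initial state,
\[
\lim_{t\to\infty}\frac{\bp^\Psi(t)-\bpi}{\bar\Pi(t)}=\mathbf{V}(\gamma_0):=\frac{\dd}{\dd w}\big(w\tilde\bp(w)\big)\Big|_{w=-\gamma_0},
\]
and $\mathbf{V}(\gamma_0)\neq\mathbf{0}$. Here $\tilde\bp(w)$ is given by \eqref{res}, with $u$ the root of $\kappa(u)=w$ in $(0,u_*)$.

(iv) If $\rho=1$, then $\bp^\Psi(t)/\E(Y(t)^{-1/2})\to c\bphi$ for every clock and every initial state. If also $\E D(1)<\infty$, then $t^{1/2}\bp^\Psi(t)\to\sqrt{\E D(1)}\,c\bphi$.
\end{theorem}
\begin{proof}
For $\rho\ne1$, Lemma \ref{lemmarkov} gives $\|\bff(y)\|+\|\bff'(y)\|\le K\omega(y)$. By Fubini's theorem,
\begin{equation}\label{transfer}
\bp^\Psi(t)-\bpi=\E\,\bff(Y(t))=-\int_0^\infty\bff'(y)\Pr(D(y)>t)\,\dd y.
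\end{equation}

(i) The upper bound follows from \eqref{transfer}. For the lower bound, assign the phases to each customer on arrival. The total number of phases in the system is then $Z(y)-\min_{x\le y}Z(x)$, where $Z$ is the compound Poisson process with $\E u^{Z(y)}=e^{y\kappa(u)}$. By time reversal, this number is distributed as $\max_{x\le y}Z(x)$. Hence $f_0(y)=p_0(y)-\pi_0$ is non-increasing. As $f_0(y)\sim c\,\omega(y)$ with $c>0$, we get $f_0\ge K^{-1}\omega$ on $[0,\infty)$. It remains to use $\|\bp^\Psi(t)-\bpi\|\ge\E f_0(Y(t))$.

Next, as in \eqref{transfer},
\[
\int_0^\infty e^{qt}\,\E\,\omega(Y(t))\,\dd t=\frac1q\int_0^\infty(-\omega'(y))\big((\E e^{qD(1)})^y-1\big)\,\dd y.
\]
Since $\gamma\omega\le-\omega'\le(\gamma+3/2)\omega$, this is finite exactly when $\E e^{qD(1)}\le e^\gamma$.

(ii) Let $m=\Psi'(-r)$ and $g_t(y)=e^{rt-\gamma y}\Pr(D(y)>t)$. The measures $e^{rx-\gamma y}\Pr(D(y)\in\dd x)$ are the laws of a strictly increasing subordinator with mean $m$. Applying \eqref{renewal} to it, we obtain
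\begin{equation}\label{mass}
\int_0^\infty g_t(y)\,\dd y\to\frac1{mr}.
\end{equation}
For small $|x|$, Markov's inequality for $e^{(r+x)D(y)}$ gives
\[
g_t(y)\le\exp\big(-xt+y(\Psi(-r)-\Psi(-r-x))\big)=\exp\big(-xt+y(mx+O(x^2))\big).
\]
Fix $0<\varepsilon<1$. Use this bound with a small $x>0$ for $y\le(1-\varepsilon)t/m$, and with a small $x<0$ for $y\ge(1+\varepsilon)t/m$. It shows that the integral of $g_t$ over $\{y:|my/t-1|\ge\varepsilon\}$ is exponentially small in $t$. By \eqref{transfer},
\[
t^{3/2}e^{rt}\big(\bp^\Psi(t)-\bpi\big)=-\int_0^\infty t^{3/2}e^{\gamma y}\bff'(y)g_t(y)\,\dd y.
\]
As $e^{\gamma y}\bff'(y)$ is bounded, the contribution of $|my/t-1|\ge\varepsilon$ tends to zero. On the remaining interval, Lemma \ref{lemmarkov} gives
\[
-t^{3/2}e^{\gamma y}\bff'(y)=(t/y)^{3/2}(\gamma c\bphi+o(1))
\]
uniformly. Let $t\to\infty$ and then $\varepsilon\to0$. By \eqref{mass}, the limit is $m^{3/2}\gamma c\bphi/(mr)$.

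(iii) By \eqref{jump}, \eqref{transfer} and dominated convergence, the limit exists and equals $-\int_0^\infty ye^{\gamma_0y}\bff'(y)\,\dd y$. Let $\mathbf{g}(w)=w\tilde\bp(w)$. Integration by parts for large $w$, followed by analytic continuation, gives
\[
\mathbf{g}(w)=\bdel_a+\int_0^\infty e^{-wy}\bff'(y)\,\dd y,\quad\mathrm{Re}\,w>-\gamma.
\]
So the limit is $\mathbf{g}'(-\gamma_0)$. Each column of $G$ has finitely many non-zero entries, and hence the identity $\mathbf{g}(w)(w-G)=w\bdel_a$ holds throughout this half-plane. Differentiating it, we get $\mathbf{g}'(w)(w-G)+\mathbf{g}(w)=\bdel_a$. If $\mathbf{g}'(w)=\mathbf{0}$ at some point, then $\mathbf{g}(w)=\bdel_a$ there. The first identity then gives $\bdel_aG=\mathbf{0}$, which is false.

(iv) Let $\varepsilon>0$. By Lemma \ref{lemmarkov}, there are $y_0$ and $K$ such that
\[
\|\bff(y)-y^{-1/2}c\bphi\|\le\varepsilon y^{-1/2}+Ky^{-1/2}\one_{\{y<y_0\}},\quad y>0.
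\]
The second bound in \eqref{Ybounds} gives $\E(Y(t)^{-1/2};Y(t)<y_0)\le4\sqrt{y_0}\,\Psi(1/t)$. The first, with $q=1/t$ and $y=2/\Psi(1/t)$, gives $\E(Y(t)^{-1/2})\ge(1-e^{-1})\sqrt{\Psi(1/t)/2}$. Since $\Psi(1/t)\to0$, the first limit follows.

If $\E D(1)<\infty$, then $t/Y(t)\to\E D(1)$ almost surely. By \eqref{Ybounds}, $\Pr(t/Y(t)>x)\le2\E D(1)/x$. Thus $(t/Y(t))^{1/2}$ is uniformly integrable, which gives the second limit.
\end{proof}

\begin{remark}
For the gamma subordinator, $\E e^{qD(1)}$ increases continuously to infinity on its domain. So part (ii) applies for all values of its parameters.
\end{remark}

\begin{remark}
A distribution $F$ on $[0,\infty)$ is convolution equivalent with index $\vartheta\ge0$ if $\bar F(t-x)/\bar F(t)\to e^{\vartheta x}$ for all $x$, and $\overline{F*F}(t)/\bar F(t)\to2\hat F$, where $\hat F=\int e^{\vartheta x}F(\dd x)<\infty$. Such a distribution satisfies Kesten's bound $\overline{F^{*n}}\le K_\varepsilon(\hat F+\varepsilon)^n\bar F$ for each $\varepsilon>0$. If the normalized restriction of $\Pi$ to $(1,\infty)$ is convolution equivalent, then so is the law of $D(y)$, and $\Pr(D(y)>t)\sim y\,\E(e^{\vartheta D(y)})\bar\Pi(t)$ (see Pakes (2004) and Watanabe (2008)). As $D(y)\le D(\lceil y\rceil)$, condition \eqref{jump} then holds whenever $\gamma_0=\log\E e^{\vartheta D(1)}<\gamma$. In particular, part (iii) covers the stable and mixed stable clocks with $\gamma_0=0$. For exit times and regularly varying $\Psi$, related asymptotics appear in Ascione \textit{et al.} (2020b).
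\end{remark}

\section{Tempered queue with multiple arrivals}\label{sec4}
We now apply these results to the model of Dhillon and Kataria (2025). For the inverse tempered stable clock, we write $\bp^{\theta,\alpha}(t)$ in place of $\bp^\Psi(t)$.

\subsection{State probabilities for Erlang service}
Let $B(u)=u^k$ and $\nu=k\mu$, so that
\[
\kappa(u)=\sum_{m\ge1}\lambda_m(u^{mk}-1)+k\mu(u^{-1}-1).
\]
Let $g$ be the initial number of phases, that is, $g=0$ if $a=0$ and $g=k(n_0-1)+s_0$ otherwise. With $X=(w+\Lambda+k\mu-C(z))/(k\mu)$, define the polynomials
\[
P_{0,0}(w)=1,\qquad P_{n,s}(w)=[z^n]\Big((X-1)\sum_{j=1}^nz^jX^{k(j-1)+s-1}\Big),\quad n\ge1,\ 1\le s\le k.
\]

\begin{theorem}\label{thmerlang}
Consider Erlang service with any batch size distribution and any initial state. For every state $(n,s)$, including $(0,0)$, and every $0<\varepsilon<1$,
\begin{equation}\label{erlang}
p_{n,s}^{\theta,\alpha}(t)=\frac1{2\pi\ii}\oint_{|u|=\varepsilon}\mathcal{E}_t(\kappa(u))\,P_{n,s}(\kappa(u))\,\frac{u^{g+1}\kappa'(u)}{k\mu(u-1)}\,\dd u,\quad t\ge0,
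\end{equation}
where $\mathcal{E}_t$ is given by \eqref{Etemp}. The same formula holds for any other clock with its own $\mathcal{E}_t$.
\end{theorem}
\begin{proof}
Here $h(u)=u^{g+1}/(k\mu(1-u))$, $B_s(v)=v^{k-s+1}$ and $X=1/v$. For small $|z|$, the geometric series gives
\begin{align*}
\Phi_s(z,w)&=(X-1)\sum_{j\ge1}z^jX^{k(j-1)+s-1},\\
W_s(z,w)&=\frac{z^{\max\{n_0,1\}}}{\nu}X^{s-1-s_0}\Big(\sum_{j\ge0}z^jX^{kj}-\one_{\{s\le s_0\}}\Big).
\end{align*}
Thus $[z^n]\Phi_s=P_{n,s}(w)$. In $W_s$, the term $j=0$ survives only if $s>s_0$. As $s_0\le k$, only non-negative powers of $X$ occur, and so $[z^n]W_s$ is a polynomial in $w$. The contribution of $W_s$ to the integral in Theorem \ref{thmmain} is therefore the integral of an entire function of $w$ over a closed curve, which is zero. This proves \eqref{erlang} for small $\varepsilon$. The integrand is holomorphic in $0<|u|<1$, so any $0<\varepsilon<1$ may be used.
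\end{proof}

\begin{remark}
For $g=0$ and batches of size at most $l$, formula \eqref{erlang} replaces Theorems 3.2 and 3.3 of Dhillon and Kataria (2025). It also corrects the second of these. When $s=k$, the last sum in their formula uses only the multi-indices $(m_1+1,m_2,\dots,m_l)$. For $l\ge2$, this leaves out those with first entry zero.

To see the effect, take $k=1$ and $l=2$, and put $w=\Psi(q)$. Their series for $q/\Psi(q)$ times the Laplace transform of $p_{1,1}^{\theta,\alpha}$ is
\[
\frac{\lambda_1}{(w+\sigma)^2}+\frac{\mu(\lambda_1+2\lambda_2)}{(w+\sigma)^3}+O(w^{-4}).
\]
By \eqref{lapY}, this quantity must equal $\tilde p_{1,1}(w)$. By \eqref{neumann}, the second coefficient of $\tilde p_{1,1}(w)$ is $(\bdel_0(G+\sigma)^2)_{1,1}=\mu(\lambda_1+\lambda_2)$. The two expressions differ whenever $\lambda_2>0$.
\end{remark}

\subsection{Phase transition in the rate of convergence}
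The next result allows mixed Erlang service again. The quantities $\gamma$, $c$, $\bphi$, $\bpi$ and $\mathbf{V}$ are those of Section \ref{sec3}, and the limits are in $\mathbb{X}$.

\begin{theorem}\label{thmphase}
Assume \eqref{S}, and let $\theta>0$ and $0<\alpha<1$. For every initial state, the following limits hold as $t\to\infty$.

(i) If $\rho\ne1$ and $\theta^\alpha>\gamma$, then, with $r=\theta-(\theta^\alpha-\gamma)^{1/\alpha}$,
\[
t^{3/2}e^{rt}\big(\bp^{\theta,\alpha}(t)-\bpi\big)\to\frac{\gamma\sqrt{\alpha(\theta-r)^{\alpha-1}}}{r}\,c\bphi.
\]

(ii) If $\rho\ne1$ and $\theta^\alpha=\gamma$, then
\[
t^{1+\alpha/2}e^{\theta t}\big(\bp^{\theta,\alpha}(t)-\bpi\big)\to\frac{\alpha\sqrt\pi\,\gamma^{1-1/\alpha}}{\Gamma(1-\alpha/2)}\,c\bphi.
\]
More generally, if $\rho\neq1$ and $\theta$ varies with $t$ so that $t^\alpha(\theta^\alpha-\gamma)\to x\in\mathbb{R}$, then
\begin{equation}\label{window}
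t^{1+\alpha/2}e^{\theta t}\big(\bp^{\theta,\alpha}(t)-\bpi\big)\to\alpha\sqrt\pi\,\gamma^{1-1/\alpha}E^{1/2}_{\alpha,1-\alpha/2}(x)\,c\bphi.
\end{equation}

(iii) If $\rho\ne1$ and $\theta^\alpha<\gamma$, then
\[
t^{1+\alpha}e^{\theta t}\big(\bp^{\theta,\alpha}(t)-\bpi\big)\to\frac{\alpha}{\theta\,\Gamma(1-\alpha)}\mathbf{V}(\theta^\alpha)\ne\mathbf{0}.
\]

(iv) If $\rho=1$, then $t^{1/2}\bp^{\theta,\alpha}(t)\to\sqrt{\alpha\theta^{\alpha-1}}\,c\bphi$.
\end{theorem}
\begin{proof}
In (i), we have $0<r<\theta$, $\Psi(-r)=-\gamma$ and $\Psi'(-r)=\alpha(\theta-r)^{\alpha-1}$. So Theorem \ref{thmlong}(ii) applies.

In (iii), the boundedness and continuity of $M_\alpha$ in \eqref{tstail} give \eqref{jump} with $\gamma_0=\theta^\alpha$ and any $\gamma_1\in(\theta^\alpha,\gamma)$. Also, $\bar\Pi(t)\sim\alpha t^{-1-\alpha}e^{-\theta t}/(\theta\Gamma(1-\alpha))$. So the claim follows from Theorem \ref{thmlong}(iii).

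Part (iv) follows from Theorem \ref{thmlong}(iv), since $\E D(1)=\alpha\theta^{\alpha-1}$.

It remains to prove \eqref{window}, whose case $x=0$ gives the first limit in (ii). Let $x_t=t^\alpha(\theta^\alpha-\gamma)$ and $\mathbf{k}(y)=-y^{3/2}e^{\gamma y}\bff'(y)$. The function $\mathbf{k}$ does not depend on $\theta$. By Lemma \ref{lemmarkov}, it is bounded and tends to $\gamma c\bphi$.

Insert \eqref{tstail} in \eqref{transfer}, write its integration variable as $t+\tau$, and substitute $y=(t+\tau)^\alpha\eta$. The left side of \eqref{window} becomes
\begin{equation}\label{outer}
\alpha\int_0^\infty e^{-\theta\tau}(1+\tau/t)^{-1-\alpha/2}\,\mathbf{A}_t(\tau)\,\dd\tau,
\end{equation}
where
\[
\mathbf{A}_t(\tau)=\int_0^\infty\mathbf{k}\big((t+\tau)^\alpha\eta\big)\,\eta^{-1/2}\exp\big(x_t(1+\tau/t)^\alpha\eta\big)M_\alpha(\eta)\,\dd\eta.
\]
For $L\ge1$, splitting the integral at $\eta=1$ and using \eqref{moments} gives
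\begin{equation}\label{dom}
\int_0^\infty\eta^{-1/2}e^{L\eta}M_\alpha(\eta)\,\dd\eta\le2e^L\sup M_\alpha+E_{\alpha,1}(L)\le K\exp(L^{1/\alpha}).
\end{equation}
For fixed $\tau$, dominated convergence together with \eqref{moments} and \eqref{ml} now yields
\begin{align*}
\lim_{t\to\infty}\mathbf{A}_t(\tau)&=\gamma c\bphi\int_0^\infty\eta^{-1/2}e^{x\eta}M_\alpha(\eta)\,\dd\eta\\
&=\gamma c\bphi\sum_{j=0}^\infty\frac{\Gamma(j+1/2)\,x^j}{j!\,\Gamma(\alpha j+1-\alpha/2)}=\sqrt\pi\,E^{1/2}_{\alpha,1-\alpha/2}(x)\,\gamma c\bphi.
\end{align*}
For large $t$, the bound \eqref{dom} with $L=(|x|+1)(1+\tau/t)^\alpha$ gives
\[
\|\mathbf{A}_t(\tau)\|\le K\exp\big((|x|+1)^{1/\alpha}(1+\tau/t)\big).
\]
As $\theta\to\gamma^{1/\alpha}>0$, the integrand in \eqref{outer} is bounded in norm by $K\exp(-\gamma^{1/\alpha}\tau/2)$ for all large $t$. A second use of dominated convergence gives \eqref{window}.
\end{proof}

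\begin{remark}
For Erlang service and bounded batches, \eqref{S} always holds. So Theorem \ref{thmphase} covers all parameter values in the model of Dhillon and Kataria (2025). There, $u_*$ is the positive root of $\sum_mm\lambda_mu^{mk+1}=\mu$, and $\phi_{n,s}=P_{n,s}(-\gamma)$. For $\rho\ne1$,
\[
c=\frac{u_*^g\,(1+g(1-u_*))}{k\mu(1-u_*)^2\sqrt{2\pi\kappa''(u_*)}}.
\]
For single arrivals at rate $\lambda\neq\mu$, the transition occurs at
\[
\theta^\alpha=\gamma=\lambda+k\mu-(k+1)(\lambda\mu^k)^{1/(k+1)}.
\]
\end{remark}

\begin{remark}
Assume \eqref{S}, $\rho<1$ and $a=0$. Then the limits in Theorem \ref{thmphase}(i)--(iii) are non-zero. Taking norms with $\zeta=1$ gives the exact asymptotics of the total variation distance to equilibrium. Its exponential rate equals $\theta$ when $\theta^\alpha\le\gamma$. In this range, a change in the queue that increases $\gamma$ does not improve the exponential rate. For Erlang service, the choice $1<\zeta<z_*$ shows that the limits may also be summed against any polynomial in $(n,s)$. They thus carry over to the mean queue length and to all its higher moments.
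\end{remark}

\end{document}
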